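\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Discounted Speculative Trading under Probability Weighting:\\ Optimal Strategies and Model-Free Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We add probability weighting to the discounted entry and exit problem of \citet{ZTZ}. The price is a non-degenerate one-dimensional diffusion, discounting is read as a random horizon, the agent commits at time zero, and a profit requires a price rise. We solve the Skorokhod embedding problem for profitable round trips: two moment inequalities describe all attainable joint laws of the purchase and sale prices. For inverse-S weighting, under an integrability condition, this determines every optimal profit law up to finitely many scalars. For Ornstein--Uhlenbeck and geometric Brownian prices, the optimal purchase is then never a threshold rule, while the optimal sale always is. In pairs trading with smooth preferences, concave utility of gains, and cost plus reference point above an explicit level, it is optimal to buy at the first jump of a Cox process with an explicit intensity, apart from a possible charge at one price. Finally, under tail, non-degeneracy and continuity conditions, a polynomial-time model-free algorithm comes within $N^{-1/2}$ of the global optimum, up to logarithms, from $N$ price paths. The exponent is optimal.
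\end{abstract}

\section{Introduction}

Reinforcement learning (RL) promises trading rules that are computed from price data instead of a calibrated model. For timing decisions, its continuous-time theory rests on randomized stopping. The exploratory formulation of \citet{WZZ} was carried over to stopping problems by \citet{Dong}, \citet{DSXZ} and \citet{DFX}, and to a purchase followed by a sale by \citet{ZTZ}. In these works the randomization is induced by an entropy term. The underlying expected utility problem does not need it.

Probability weighting, a main ingredient of cumulative prospect theory \citep{TK}, changes this. An owner of an asset who overweights rare events may reject every threshold rule in favor of a sale price with a long right tail \citep{XZ,HHT}. \citet{ZTZ} point to this setting as one in which stopping intensities could matter in their own right. Their analysis, like the prospect theory model of \citet{TZ}, has no weighting, and their learning algorithm is assessed only numerically. This leaves three questions. What is the optimal round trip under probability weighting? Is it generated by intensities? Can it be learned without a model?

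The usual tools do not apply directly. The weight of a profit depends on its rank among the profits from all purchase prices, so the sale cannot be solved first by backward induction. The objective is neither concave nor convex in the law of the profit. Moreover, the quantile method of \citet{XZ} requires a description of the attainable laws, which here involve two stopping times.

We answer the three questions for a committed agent in the discounted model, with the discount rate read as the hazard rate of a random horizon. Assumption~\ref{as:model} is in force throughout.

\begin{itemize}
\item \textbf{Theory.} Two moment inequalities characterize the attainable laws of profitable round trips (Theorem~\ref{thm:embed}). Under inverse-S weighting and an integrability condition, every optimal profit law consists of at most three atoms followed by an explicit tail (Theorem~\ref{thm:main}).

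Suppose also that the increasing fundamental solution $\psi$ of the diffusion has a strictly monotone logarithmic derivative. This holds for the Ornstein--Uhlenbeck (OU) process and for geometric Brownian motion (GBM). Then every stochastically undominated strategy sells at a take-profit level that is a function of the purchase price. Preferences affect this function through only one scalar (Theorem~\ref{thm:eff}). Thus the long right tail, which an owner obtains from the sale, must be obtained by a speculator from the purchase.

\item \textbf{Pairs trading.} Take an OU spread, smooth preferences with concave utility of gains, and cost plus reference point above an explicit level. The parameters of \citet{ZTZ} qualify. We give a formula for an optimal entry intensity, which may have to be supplemented by a charge at a single price (Theorem~\ref{thm:ou}). So their suggestion is correct for the entry, whereas the optimal exit is a first passage time.

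\item \textbf{Learning.} Assume that the price range has exponential tails, that the probability of a profit is bounded away from one, that the utility is H\"older, and that the weighting function is Lipschitz in the square root of the probability away from one. From $N$ continuously observed paths, a polynomial-time algorithm finds a strategy within $N^{-1/2}$ of the global optimum, up to logarithms (Theorem~\ref{thm:learn}). No bound on the smoothness of the coefficients enters. The exponent cannot be improved (Theorem~\ref{thm:lower}). Both results cover the unweighted problem.
\end{itemize}

Several lines of work are close to ours. \citet{XZ} and \citet{HHT} solve the one-sale problem by optimizing over laws, and our tail formula has the same form as theirs. \citet{BK} treat concave distortions of general reward processes, and \citet{HZ} treat exit from unfair gambles. \citet{CS} and \citet{JS} approach a single sale through its target distribution, the latter for defaultable assets. All of these concern one stopping time. Entry and exit without weighting are studied by \citet{LL}, \citet{TZ} and \citet{Maeda}. We know of no earlier solution of the round-trip problem with weighting.

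The stopped laws of a Markov process were characterized by \citet{Rost}. Our embedding adapts the two-point mixtures of \citet{Hall}; see \citet{HHZ} for their use with law-invariant objectives. Pricing a law by the cheapest way to generate it is an idea of \citet{Dybvig}, and our linearization is the local utility of \citet{Machina}. State-dependent stopping rates appear in \citet{HHT}, and \citet{Sokolov} studies Markovian representations of randomized stopping times. On the statistical side, \citet{CDS} obtain minimax rates for a single stopping decision with unknown drift and no weighting. \citet{Prashanth} give RL methods for prospect theory that converge to local optima.

Section~\ref{sec:laws} describes the attainable laws and the efficient strategies. Section~\ref{sec:weight} treats inverse-S weighting, Section~\ref{sec:ou} pairs trading, and Section~\ref{sec:learn} learning. Section~\ref{sec:end} lists what remains open. The appendices contain the technical proofs and the algorithm.

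\section{Speculative trading and attainable laws}\label{sec:laws}

\subsection{Original problem}

Let $W$ be a Brownian motion in a filtration $(\cF_t)$ that satisfies the usual conditions, and let $\cF_0$ carry a uniform random variable. The price takes values in an interval $I$ and solves
\[
dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dW_t,\qquad P_0=p.
\]
A \emph{strategy} is a pair of stopping times $\tau\le\nu\le\infty$, the times of purchase and sale. On $\{\nu<\infty\}$ its profit is
\[
X=\gamma P_\nu-\iota P_\tau-k,\qquad k:=\Psi+R.
\]
Here $\gamma$ and $\iota$ describe proportional costs, $\Psi$ is a fixed cost and $R$ is a reference point. Let $\zeta$ be exponential with rate $\rho$ and independent of $\cF_\infty$. The outcome is $Y=X$ if $\nu<\zeta$, and $Y=0$ otherwise. The agent maximizes
\begin{equation}\label{eq:cpt}
\int_0^\infty w\big(\bP(Y>x)\big)\,dU(x)-\int_{-\infty}^0 w_-\big(\bP(Y<x)\big)\,dU(x)
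\end{equation}
over the strategies for which the second integral is finite.

\begin{assumption}\label{as:model}\mbox{}
\begin{enumerate}
\item Either $I=\bR$ and $\gamma=\iota>0$, or $I=(0,\infty)$ and $0<\gamma\le\iota$. Also $k\ge0$ and $\rho>0$.
\item The coefficients $\mu,\sigma$ are locally Lipschitz on $I$, $\sigma>0$, and $P$ never leaves $I$.
\item The utility $U$ is continuous and strictly increasing with $U(0)=0$. The weighting functions $w,w_-$ are increasing bijections of $[0,1]$.
\end{enumerate}
\end{assumption}

\begin{remark}
If $w$ and $w_-$ are the identity, then \eqref{eq:cpt} equals $\E[e^{-\rho\nu}U(X)\one_{\{\nu<\infty\}}]$, the objective of \citet{ZTZ}. Placing the discount factor inside the weighting function follows \citet{Halevy} and \citet{BH}. Weighting the law of $e^{-\rho\nu}U(X)$ is a different problem, which we do not treat.
\end{remark}

Replacing $\nu$ by $\infty$ on $\{X\le0\}$ removes the second integral in \eqref{eq:cpt} and does not change the first. From now on, therefore, all strategies satisfy $X>0$ on $\{\nu<\infty\}$. Define the set of \emph{orders}
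\[
\cO:=\{(b,s)\in I^2:\ x(b,s)>0\},\qquad x(b,s):=\gamma s-\iota b-k.
\]
Every order has $s>b$. To a strategy we attach the sub-probability measure
\[
\pi(\cdot):=\E\big[e^{-\rho\nu};\ \nu<\infty,\ (P_\tau,P_\nu)\in\cdot\,\big]
\]
on $\cO$, its image $m$ under $x(\cdot,\cdot)$, and the tail $G(x):=m((x,\infty))$. Such $\pi$ and $m$ are called \emph{attainable}, and $m$ is the \emph{profit law}. The problem becomes
\begin{equation}\label{eq:V}
V:=\sup_{m\text{ attainable}}J(m),\qquad J(m):=\int_0^\infty w(G(x))\,dU(x).
\end{equation}

We use the following standard facts \citep[Chapter II]{BS}. The equation $\frac12\sigma^2f''+\mu f'=\rho f$ has positive $C^2$ solutions $\psi,\varphi$ with $\psi'>0>\varphi'$ and $\psi(p)=\varphi(p)=1$. The hitting time $T_z$ of $z$ satisfies
\begin{equation}\label{eq:hit}
\E_y[e^{-\rho T_z}]=\psi(y)/\psi(z)\quad(y\le z),\qquad \E_y[e^{-\rho T_z}]=\varphi(y)/\varphi(z)\quad(y\ge z).
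\end{equation}
Since the ends of $I$ are not reached, $\psi\to\infty$ at the right end and $\varphi\to\infty$ at the left end. Both $e^{-\rho t}\psi(P_t)$ and $e^{-\rho t}\varphi(P_t)$ are positive local martingales.

\subsection{Embedding of round trips}\label{sec:embed}

We first describe a family of strategies. Put
\[
q(b,s):=\frac{\psi(b)}{\psi(s)\max\{\psi(b),\varphi(b)\}},\qquad
A(b):=\frac{\min\{\psi(b),\varphi(b)\}}{\max\{\psi(b),\varphi(b)\}}.
\]
By \eqref{eq:hit}, $q(b,s)$ is the probability that $P$ visits $b$ and then $s$ before $\zeta$. Likewise $A(b)$ is the probability that $P$ visits $b$ and returns to $p$ before $\zeta$.

Call an order \emph{lower} if $b\le p$ and \emph{upper} if $b>p$. For a measure $\omega$ on $\cO$, let $\omega_-$ and $\omega_+$ be its lower and upper parts, with masses $|\omega_\pm|$. We call $\omega$ a \emph{plan} if
\begin{equation}\label{eq:plan}
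|\omega_-|+\int A\,d\omega_+\le1,\qquad |\omega_+|+\int A\,d\omega_-\le1.
\end{equation}

A plan is executed as follows. Add a void lower order and a void upper order. They are never triggered, have $A=0$, and receive the masses that turn \eqref{eq:plan} into equalities. Then
\[
Z:=|\omega_-|+|\omega_+|-1=\int(1-A)\,d\omega_+=\int(1-A)\,d\omega_-.
\]
If $Z=0$, then $\omega$ is a probability measure on orders with $b=p$. Draw one, buy at once and sell on first reaching $s$. If $Z>0$, draw a lower order $o_1=(b_1,s_1)$ and an upper order $o_2=(b_2,s_2)$ from
\begin{equation}\label{eq:hall}
\frac{1-A_1A_2}{Z}\,\omega_-(do_1)\,\omega_+(do_2),\qquad A_i:=A(b_i).
\end{equation}
Buy at whichever level $b_i$ is reached first, and then sell on first reaching $s_i$. The measure \eqref{eq:hall} has mass $\big(|\omega_-||\omega_+|-(1-|\omega_+|)(1-|\omega_-|)\big)/Z=1$.

\begin{lemma}\label{lem:plan}
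Executing a plan $\omega$ gives $\pi=q\,\omega$.
\end{lemma}

\begin{proof}
The case $Z=0$ follows from \eqref{eq:hit}. Otherwise condition on the pair of orders, and set
\[
u_i:=\E[e^{-\rho\tau};P_\tau=b_i]\,\max\{\psi(b_i),\varphi(b_i)\}.
\]
Order $i$ is completed before $\zeta$ with probability $u_iq(o_i)$. If neither order is void, optional stopping for $\varphi$ and $\psi$ gives $u_1+A_2u_2=1=A_1u_1+u_2$. Hence
\begin{equation}\label{eq:u}
u_1=\frac{1-A_2}{1-A_1A_2},\qquad u_2=\frac{1-A_1}{1-A_1A_2}.
\end{equation}
If exactly one order is void, the other has $u_i=1$, in agreement with \eqref{eq:u}. Multiplying \eqref{eq:hall} by $u_1$ and integrating out $o_2$ gives $\omega_-$. The upper orders are treated in the same way.
\end{proof}

For $\xi\in[0,1]$ let $h_\xi:=\xi\psi+(1-\xi)\varphi$. Define the cost of an order and the cost of a profit $x\ge0$ by
\begin{equation}\label{eq:cost}
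f_\xi(b,s):=\frac{\psi(s)}{\psi(b)}\,h_\xi(b),\qquad
c_\xi(x):=\inf_{b\in I}f_\xi\Big(b,\frac{\iota b+k+x}{\gamma}\Big).
\end{equation}
Thus $f_1=\psi(s)$, $f_0=\psi(s)\varphi(b)/\psi(b)$ and $f_\xi=\xi f_1+(1-\xi)f_0$. The function $c_\xi$ is nondecreasing and upper semicontinuous, hence right-continuous. Since $f_0+f_1\ge\varphi(b)+\psi(s)$, the function $f_0+f_1$ has compact sublevel sets in $\bar\cO:=\{(b,s)\in I^2:x(b,s)\ge0\}$.

\begin{lemma}\label{lem:sep}
Let $m$ be a finite measure on $(0,\infty)$ and let $t\in(0,\infty)$. If $\int c_\xi\,dm<t$ for all $\xi\in[0,1]$, then $m$ is the image of a measure $\pi$ on $\cO$ with $\int f_0\,d\pi<t$ and $\int f_1\,d\pi<t$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

\begin{theorem}\label{thm:embed}
Under Assumption~\ref{as:model}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item A measure $\pi$ on $\cO$ is attainable if and only if $\int f_0\,d\pi\le1$ and $\int f_1\,d\pi\le1$.
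\item A finite measure $m$ on $(0,\infty)$ is attainable if and only if $\int c_\xi\,dm\le1$ for all $\xi\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any strategy, optional sampling gives
\begin{equation}\label{eq:os}
\E\big[e^{-\rho\nu}\psi(P_\nu)\one_{\{\nu<\infty\}}\,\big|\,\cF_\tau\big]\le e^{-\rho\tau}\psi(P_\tau)\quad\text{on }\{\tau<\infty\}.
\end{equation}
Multiply by $h_\xi(P_\tau)/\psi(P_\tau)$ and take expectations. This yields
\begin{equation}\label{eq:chain}
\int c_\xi\,dm\le\int f_\xi\,d\pi\le\E\big[e^{-\rho\tau}h_\xi(P_\tau);\tau<\infty\big]\le1,
\end{equation}
which proves necessity in both parts.

We have $(qf_0,qf_1)=(1,A)$ on lower orders and $(qf_0,qf_1)=(A,1)$ on upper orders. So the inequalities in (i) say that $\pi/q$ is a plan, and Lemma~\ref{lem:plan} proves sufficiency.

In (ii), Lemma~\ref{lem:sep} provides measures $\pi_j$ with image $m$ and with both costs below $1+1/j$. They are tight on $\bar\cO$. A weak limit point has image $m$, so it lives on $\cO$. Its costs are at most one by lower semicontinuity, and (i) applies.
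\end{proof}

\subsection{Efficient strategies}

A strategy is \emph{efficient} if no attainable tail $\tilde G\ne G$ satisfies $\tilde G\ge G$. An optimizer of any preference that strictly respects stochastic dominance is efficient.

\begin{theorem}\label{thm:eff}
Under Assumption~\ref{as:model}, every efficient strategy satisfies $\int c_\xi\,dm=1$ for some $\xi\in[0,1]$. For any strategy and any $\xi$ satisfying this equality, the following hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\xi<1$. Moreover, $\pi$-almost every order attains the infimum in \eqref{eq:cost} and satisfies
\begin{equation}\label{eq:foc}
\frac\iota\gamma\,\frac{\psi'(s)}{\psi(s)}=\frac{\psi'(b)}{\psi(b)}-\frac{h_\xi'(b)}{h_\xi(b)}.
\end{equation}
\item Suppose that $\psi'/\psi$ is strictly monotone, and let $s_\xi(b)$ denote the solution of \eqref{eq:foc}. Then, almost surely on $\{\tau<\infty\}$, the level $s_\xi(P_\tau)$ exists and
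\begin{equation}\label{eq:exit}
\nu=\inf\{t\ge\tau:\ P_t\ge s_\xi(P_\tau)\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
An efficient strategy has $m\ne0$. Suppose that $\int c_\xi\,dm<1$ for all $\xi$. By Lemma~\ref{lem:sep} and Theorem~\ref{thm:embed}(i), $(1+\varepsilon)m$ is then attainable for some $\varepsilon>0$, a contradiction.

Now let $\int c_\xi\,dm=1$, so that \eqref{eq:chain} consists of equalities. The first one says that almost every order attains the infimum. This excludes $\xi=1$, for which the function being minimized is strictly increasing on the open interval $I$. Setting its logarithmic derivative to zero gives \eqref{eq:foc}.

In (ii) it follows that $P_\nu=s_\xi(P_\tau)>P_\tau$ on $\{\nu<\infty\}$. The second equality in \eqref{eq:chain} forces equality in \eqref{eq:os}. In particular $\bP(\nu<\infty\mid\cF_\tau)>0$ on $\{\tau<\infty\}$, so $s_\xi(P_\tau)$ exists and exceeds $P_\tau$ there. Let $T$ be the right side of \eqref{eq:exit}. Then $T\le\nu$ and
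\[
\E[e^{-\rho(\nu-\tau)}\mid\cF_\tau]=\frac{\psi(P_\tau)}{\psi(s_\xi(P_\tau))}=\E[e^{-\rho(T-\tau)}\mid\cF_\tau].
\]
Hence $\nu=T$.
\end{proof}

\begin{remark}
For GBM, $\psi$ is a positive power, so $\psi'/\psi$ is strictly decreasing. For the OU process it is strictly increasing; see Section~\ref{sec:ou}. For Brownian motion with drift it is constant, and (ii) does not apply.
\end{remark}

\section{The problem with inverse-S weighting}\label{sec:weight}

Let $\bar G(x)$ be the supremum of $G(x)$ over all strategies.

\begin{assumption}\label{as:w}\mbox{}
\begin{enumerate}
\item The function $w$ is $C^1$ on $(0,1)$ with $w'(0+)=\infty$. For some $q_0\in(0,1]$, it is strictly concave on $[0,q_0]$ and strictly convex on $[q_0,1]$.
\item $\int_0^\infty w(\bar G(x))\,dU(x)<\infty$.
\end{enumerate}
\end{assumption}

We write $(w')^{-1}$ for the inverse of $w'$ on the concave part. The next lemma shows that an optimizer also solves an expected utility problem, for a utility $u$ that depends on the optimizer.

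\begin{lemma}\label{lem:mult}
Under Assumptions~\ref{as:model} and~\ref{as:w}, an optimal strategy exists. Every optimal strategy has $0<G(x)<1$ for all $x\ge0$, and there are $\xi\in[0,1)$ and $\lambda>0$ such that $\int c_\xi\,dm=1$ and
\begin{equation}\label{eq:dual}
u(x):=\int_0^xw'(G(y))\,dU(y)\le\lambda c_\xi(x)\quad\text{for all }x\ge0,
\end{equation}
with equality $m$-almost everywhere.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:w}, problem \eqref{eq:V} has an optimal strategy. For every optimal strategy there are $\xi\in[0,1)$, $\lambda>0$ and $x_0\ge0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The profit is unbounded, and $\int c_\xi\,dm=1$.
\item On $(0,x_0)$, the profit law consists of at most two atoms.
\item Let $\check c$ be the greatest convex minorant of $c_\xi\circ U^{-1}$ on $U([x_0,\infty))$, with right derivative $\check c'$. Then
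\[
G(x)=(w')^{-1}\big(\lambda\,\check c'(U(x))\big),\qquad x\ge x_0.
\]
\item If $\psi'/\psi$ is strictly monotone, the sale is the threshold rule \eqref{eq:exit}, and the law of the purchase price has infinite support. In particular, $\tau$ is not the exit time of the price from an interval.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:mult} gives existence and (i). Let $S\subset[0,\infty)$ be the closed support of $m$, and put
\[
x_0:=\min\{x\in S:\ G(x)\le q_0\}.
\]

(ii) Suppose that $S$ has three points below $x_0$. Then $G(0)>q_0$, since otherwise $x_0=\min S$. The first point at which $G\le q_0$ therefore belongs to $S$, so $G>q_0$ on $[0,x_0)$. Choose $x'<x_0$ and disjoint sets $E_1,E_2,E_3\subset(0,x')$ of positive $m$-measure. Let $\pi_j$ be the part of $\pi$ with profit in $E_j$. There is $(t_1,t_2,t_3)\ne0$ with
\[
\sum_jt_j\int f_0\,d\pi_j=\sum_jt_j\int f_1\,d\pi_j=0.
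\]
For small $\varepsilon>0$, both measures $\pi\pm\varepsilon\sum_jt_j\pi_j$ are attainable by Theorem~\ref{thm:embed}. Their tails have average $G$, agree on $[x',\infty)$, and exceed $q_0$ on $[0,x']$. They are distinct and right-continuous, so they differ on an interval. By strict convexity of $w$ on $[q_0,1]$, one of them has a larger value than $G$. This contradicts optimality.

(iii) Regard $u$ as a function of $U(x)$. Its right derivative is $w'(G(x))$, which is nondecreasing for $x\ge x_0$. So $u$ is a convex minorant of $\lambda c_\xi$ there, and it is affine across every gap of $S$.

Let $\tilde u$ be another convex minorant. Then $\tilde u\le u$ wherever equality holds in \eqref{eq:dual}. These points are dense in $S$, so $\tilde u\le u$ on $S\cap(x_0,\infty)$ by continuity. Equality also holds at $x_0$. Indeed, by (ii), $x_0$ is either an atom or a limit from the right of points of equality, and $c_\xi$ is right-continuous. Convexity extends $\tilde u\le u$ across the gaps, all of which are bounded. Thus $u=\lambda\,\check c\circ U$ on $[x_0,\infty)$. Taking right derivatives proves (iii).

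(iv) Apply Theorem~\ref{thm:eff}(ii). The profit is a function of the purchase price, so finitely many purchase prices would contradict (i). An exit time from an interval gives at most two.
\end{proof}

\section{A pairs-trading example}\label{sec:ou}

\subsection{Model setup}

Let $\gamma=\iota=1$, and let the spread follow
\[
dP_t=\theta(\bar p-P_t)\,dt+\sigma\,dW_t,\qquad\theta,\sigma>0.
\]
Put $r:=\rho/\theta$, $\varsigma:=\sigma/\sqrt{2\theta}$ and $z:=(y-\bar p)/\varsigma$. Up to constant factors, $\psi(y)=D(z)$ and $\varphi(y)=D(-z)$, where
\[
D(z):=\int_0^\infty t^{r-1}e^{zt-t^2/2}\,dt,\qquad D''-zD'=rD.
\]
Let $g:=D'/D>0$. Its derivative is the variance of a non-degenerate law, so $\psi'/\psi$ is strictly increasing. Define
\[
g_0:=g(0)=\frac{\sqrt2\,\Gamma((r+1)/2)}{\Gamma(r/2)},\qquad
k_0:=\frac{\varsigma\,g_0}{\min\{r-g_0^2,\ 1/2\}}.
\]

\begin{assumption}\label{as:ou}
We have $k\ge k_0$. On $(0,\infty)$, $U$ is $C^2$ with $U'>0\ge U''$. The function $w$ satisfies part 1 of Assumption~\ref{as:w}, is $C^2$ with $w''<0$ on $(0,q_0)$, and obeys $w(t)\le Ct^\delta$ for some $C,\delta>0$.
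\end{assumption}

\citet{ZTZ} use $\theta=0.1$, $\sigma=0.2$, $\rho=0.05$, $k=1$ and $U(x)=\sqrt x$ for gains. Then $k_0\approx0.79$, so their example is covered. Part 2 of Assumption~\ref{as:w} is automatic, because
\[
\bar G(x)\le\frac1{\psi(p+x/2)}+\frac1{\varphi(p-x/2)}
\]
and the right side decays at least exponentially by log-convexity.

\begin{lemma}\label{lem:ou}
Let $k\ge k_0$ and $\xi\in[0,1)$. For $x>0$, the infimum in \eqref{eq:cost} is attained at a unique point $b_\xi(x)$, which lies below $\bar p$. The function $b_\xi$ is $C^1$ with $b_\xi'<0$ and $b_\xi(\infty)=-\infty$. On $(0,\infty)$, the function $c_\xi$ is $C^2$ and log-convex, with $c_\xi'>0$, $c_\xi''>0$ and $c_\xi\ge(1-\xi)\varphi(\bar p)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ou}.
\end{proof}

\subsection{The optimal entry intensity}

Write
\[
\cG(b,y):=\psi(b\wedge y)\varphi(b\vee y),\qquad M(y):=\frac{2}{\sigma^2\,(\psi'\varphi-\psi\varphi')(y)}.
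\]
The resolvent density of $P$ is $\cG(b,y)M(y)$. We normalize the local times $\ell^y$ by the occupation formula $\int_0^tF(P_s)\,ds=\int F(y)\ell^y_tM(y)\,dy$. Then $\E_b\int_0^\infty e^{-\rho t}d\ell_t^y=\cG(b,y)$ \citep[Chapter II]{BS}.

\begin{theorem}\label{thm:ou}
In the OU model under Assumptions~\ref{as:model} and~\ref{as:ou}, take any optimal strategy, with $\xi,\lambda,x_0$ as in the proof of Theorem~\ref{thm:main}. Put $a:=G(0)$.
\begin{enumerate}[label=(\roman*)]
\item We have $x_0>0$ and $w'(a)U(x_0)=\lambda c_\xi(x_0)$, and
\begin{equation}\label{eq:G}
G(x)=a\quad(x<x_0),\qquad G(x)=(w')^{-1}\Big(\lambda\frac{c_\xi'(x)}{U'(x)}\Big)\quad(x\ge x_0).
\end{equation}
If $p\ge\bar p$, then $\xi=0$.

\item Let $b_0:=b_\xi(x_0)$, and let $n$ be the image under $b_\xi$ of the measure
\[
\frac{\psi(b_\xi(x)+k+x)}{\psi(b_\xi(x))}\,m(dx).
\]
It has a positive continuous density $\dot n$ on $(-\infty,b_0)$, and the function $H(y):=\cG(p,y)-\int\cG(b,y)\,n(db)$ is positive there. Define
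\[
\alpha(y):=\frac{\dot n(y)}{M(y)H(y)}\quad(y<b_0),\qquad\alpha(y):=0\quad(y\ge b_0).
\]
With an independent unit exponential variable $E$, it is optimal to buy at
\[
\tau^\circ:=\inf\Big\{t\ge0:\ \int_0^t\alpha(P_s)\,ds+\frac{n(\{b_0\})}{H(b_0)}\,\ell_t^{b_0}\ge E\Big\}
\]
and to sell by \eqref{eq:exit}. If $H(b_0)=0$, the local time term is replaced by a purchase at $T_{b_0}$ at the latest.

\item If $w$ is concave, then $n(\{b_0\})=0$ and $\tau^\circ$ is the first jump of a Cox process with intensity $\alpha(P_t)$. Moreover, $x_0$ is the unique root of $U'/U=c_\xi'/c_\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $u(0)=0<\lambda c_\xi(0+)$, so the support $S$ stays away from zero. By continuity, equality holds in \eqref{eq:dual} on all of $S$. The function $c_\xi\circ U^{-1}$ is strictly convex. Across a gap between two points of $S$, the function $u$ would be its chord, up to the factor $\lambda$, and would violate \eqref{eq:dual}. So $S$ is a half-line, and $S=[x_0,\infty)$ by Theorem~\ref{thm:main}(ii). Now \eqref{eq:G} is Theorem~\ref{thm:main}(iii), and the relation for $a$ is the equality at $x_0$.

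If $p\ge\bar p$, almost every order has $b<p$ and hence $f_1<f_0$. Then $\int f_1\,d\pi<1$, and $\int f_\xi\,d\pi=1$ forces $\xi=0$.

(ii) By \eqref{eq:G}, $G$ is $C^1$ with $G'<0$ on $(x_0,\infty)$. Together with Lemma~\ref{lem:ou}, this gives the density. Also $\int\varphi\,dn=\int f_0\,d\pi\le1$ and $\int\psi\,dn=\int f_1\,d\pi\le1$. Note that $\cG(b,y)=\min\{\psi(y)\varphi(b),\varphi(y)\psi(b)\}$. For $y\le p$, the measure $n$ charges $(-\infty,y)$, so
\[
\int\cG(b,y)\,n(db)<\psi(y)\int\varphi\,dn\le\cG(p,y).
\]
For $p<y<b_0$ the same argument applies with $\psi$ and $\varphi$ exchanged. Thus the continuous function $H\ge0$ is positive on $(-\infty,b_0)$, and $H(b_0)=0$ is possible only if $b_0>p$.

It suffices to prove that $n^\circ:=\E[e^{-\rho\tau^\circ};P_{\tau^\circ}\in\cdot\,]$ equals $n$, because \eqref{eq:hit} then shows that the new strategy has the same $\pi$. Let $H^\circ(y):=\E\int_0^{\tau^\circ}e^{-\rho t}d\ell^y_t$. The strong Markov property gives
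\[
H^\circ(y)=\cG(p,y)-\int\cG(b,y)\,n^\circ(db).
\]
The clock that defines $\tau^\circ$ is $\int_{\{H>0\}}\ell^y_t\,n(dy)/H(y)$. Integrating out $E$ therefore gives $n^\circ=(H^\circ/H)\,n$ on $\{H>0\}$. If $H(b_0)=0$, then $H^\circ(b_0)=0$ as well. With $d:=n-n^\circ$, which lives on $(-\infty,b_0]$, we obtain
\[
0\le\int(H-H^\circ)(y)\,d(dy)=-\iint\cG(b,y)\,d(db)\,d(dy)
=-\int_0^\infty\Big(\int_{\{\psi/\varphi>t\}}\varphi(b)\,d(db)\Big)^2dt.
\]
The integrals converge absolutely, since the potentials of $n$ and $n^\circ$ are at most $\cG(p,\cdot)\le1$. The last step uses $\cG(b,y)=\varphi(b)\varphi(y)\min\{(\psi/\varphi)(b),(\psi/\varphi)(y)\}$. As $\psi/\varphi$ is strictly increasing, $d=0$.

(iii) On $[0,x_0]$, \eqref{eq:dual} reads $w'(a)U\le\lambda c_\xi$, with equality at $x_0$. Hence
\[
w'(a)\ge\lambda c_\xi'(x_0)/U'(x_0)=w'(G(x_0)).
\]
Since $a\ge G(x_0)$ and $w'$ is strictly decreasing, $a=G(x_0)$. So $n^\circ=n$ has no atom at $b_0$, and a forced purchase at $T_{b_0}$ has probability zero. Dividing the two equalities for $w'(a)$ gives the equation for $x_0$. Its root is unique because $U'/U$ is strictly decreasing and $c_\xi$ is log-convex.
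\end{proof}

\begin{remark}
For $w(t)=t^\delta$ with $0<\delta<1$ and $p\ge\bar p$, no free parameter remains. The root $x_0$ is given by (iii) with $\xi=0$, and
\[
G(x)=a\Big(\frac{U'(x)\,c_0'(x_0)}{U'(x_0)\,c_0'(x)}\Big)^{1/(1-\delta)},\qquad x\ge x_0,
\]
where $a$ is fixed by $\int c_0\,dm=1$. We do not claim that $\alpha$ is bounded, so it need not lie in a capped class of intensities.
\end{remark}

\section{Model-free learning from offline paths}\label{sec:learn}

\subsection{Estimators and empirical problem}

We return to Assumption~\ref{as:model}, now with $\mu$ and $\sigma$ unknown. No inverse-S shape is required. The data are $N\ge2$ independent copies of $(P_t)_{0\le t\le\zeta}$. For a recurrent price, such copies can be cut from one history by waiting for a return to $p$ after each exponential time.

\begin{assumption}\label{as:learn}
The utility $U$ is H\"older continuous on $[0,\infty)$ with exponent $\kappa\in(0,1]$. The map $t\mapsto w(t^2)$ is Lipschitz on compact subsets of $[0,1)$.
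\end{assumption}

This allows the identity, and the weighting function of \citet{TK} with parameter in $[1/2,1]$, including their estimate $0.61$. For $K>1$, let $\cD_K$ be the class of diffusions that satisfy Assumption~\ref{as:model} and
\begin{equation}\label{eq:class}
\bP\Big(\sup_{t\le\zeta}|P_t-p|\ge y\Big)\le Ke^{-y/K}\quad(y\ge0),\qquad\bar G(0)\le1-1/K.
\end{equation}
When $k>0$, every OU process belongs to some $\cD_K$. We put $\bar w(t):=w(\min\{t,1-1/K\})$. Replacing $w$ by $\bar w$ does not change the value of any strategy.

Define
\begin{gather*}
\Delta:=N^{-1/(2\kappa)},\qquad L:=\Delta\lceil K\ln N/\Delta\rceil,\qquad
\Lambda:=I\cap(p+\Delta\mathbb Z)\cap[p-L,p+L],\\
\varepsilon^2:=\frac{4\ln(4N|\Lambda|^2)}{N},\qquad\eta:=\frac{\varepsilon^2}{|\Lambda|^2}.
\end{gather*}
For an order in $\Lambda^2$, let $\hat q(b,s)$ be the fraction of paths that visit $b$ and later $s$. For $b\in\Lambda\setminus\{p\}$, let $\hat C(b)$ be one plus the average number of successive loops $p\to b\to p$ completed by a path. Set $\hat A(b):=1-1/\hat C(b)$ and $\hat A(p):=1$. Counting all loops gives a small \emph{relative} error in $1-A$. We need this because \eqref{eq:u} is sensitive to errors when $A$ is close to one.

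Let $\lfloor\cdot\rfloor_\eta$ and $\lceil\cdot\rceil_\eta$ denote rounding down and up to multiples of $\eta$. An \emph{empirical plan} gives each order in $\Lambda^2$ a weight $\omega(o)\in\{0,\eta,2\eta,\dots\}$, subject to
\begin{equation}\label{eq:emp}
\sum_{\text{lower}}\omega+\sum_{\text{upper}}\lceil\hat A\omega\rceil_\eta\le1,\qquad
\sum_{\text{upper}}\omega+\sum_{\text{lower}}\lceil\hat A\omega\rceil_\eta\le1.
\end{equation}
Its estimated tail and value are
\[
\hat G_\omega(x):=\sum_{o:\,x(o)>x}\lfloor\hat q(o)\omega(o)\rfloor_\eta,\qquad
\hat J(\omega):=\int_0^\infty\bar w(\hat G_\omega)\,dU.
\]
Algorithm~\ref{alg} in Appendix~\ref{app:alg} maximizes $\hat J$ exactly by dynamic programming over profit levels. It then executes the maximizer as in Section~\ref{sec:embed}, with $\hat A$ in place of $A$. Exact maximization is feasible, although $\hat J$ is not concave, because there are only two constraints.

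\subsection{Error estimates}

\begin{theorem}\label{thm:learn}
Let Assumptions~\ref{as:model} and~\ref{as:learn} hold. There is a constant $C$, depending only on $K,U,w,\kappa,\gamma,\iota$, such that for every diffusion in $\cD_K$, with probability at least $1-1/N$, the profit law $\hat m$ of the learned strategy satisfies
\[
0\le V-J(\hat m)\le C\,\frac{(\ln N)^{\kappa+1/2}}{\sqrt N}.
\]
Given $\hat q$ and $\hat A$, the number of arithmetic operations and evaluations of $U$ and $w$ is polynomial in $N$.
\end{theorem}

\begin{proof}
We have $|\bar w(t)-\bar w(t')|\le C|\sqrt t-\sqrt{t'}|$ for all $t,t'\ge0$. Since $X\le\gamma(P_\nu-P_\tau)$, \eqref{eq:class} gives $\bar G(x)\le Ke^{-x/(2\gamma K)}$. Hence $V\le C$, and we may assume $\varepsilon\le1/4$. Orders in $\Lambda^2$ have profit at most $2\gamma L$. Write $\mathcal E:=\varepsilon(\ln N)^\kappa$, which is of the order claimed, and note that $\varepsilon U(2\gamma L)\le C\mathcal E$.

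\emph{Step 1: estimation.} An average $\hat q$ of $N$ independent Bernoulli variables with mean $q$ satisfies $\bP(|\sqrt{\hat q}-\sqrt q|>\varepsilon)\le2e^{-N\varepsilon^2}$ \citep{Okamoto}. By the strong Markov property, one plus the number of loops is geometric on $\{1,2,\dots\}$ with mean $1/(1-A)$. An average of $N$ independent such variables has relative error above $\varepsilon\le1$ with probability at most $2e^{-N\varepsilon^2/4}$ \citep{Janson}. So, with probability at least $1-1/N$, on the whole grid
\begin{equation}\label{eq:good}
|\sqrt{\hat q}-\sqrt q|\le\varepsilon,\qquad(1-\varepsilon)(1-\hat A)\le1-A\le(1+\varepsilon)(1-\hat A).
\end{equation}
We work on this event. An empirical plan has mass at most $2$. Put $G_\omega(x):=\sum_{x(o)>x}q(o)\omega(o)$. Minkowski's inequality, and a total rounding error of at most $\varepsilon^2$, give $|\hat G_\omega^{1/2}-G_\omega^{1/2}|\le3\varepsilon$. Therefore
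\begin{equation}\label{eq:unif}
\Big|\hat J(\omega)-\int_0^\infty\bar w(G_\omega)\,dU\Big|\le C\mathcal E\quad\text{for every empirical plan }\omega.
\end{equation}

\emph{Step 2: execution.} An empirical plan satisfies \eqref{eq:plan} with $\hat A$. Let $\hat Z$ be the corresponding constant. If $\hat Z=0$, execution gives $\pi=q\omega$. Otherwise \eqref{eq:hall} and \eqref{eq:u} show that a lower order receives
\[
\pi(o_1)=q(o_1)\,\omega(o_1)\sum_{o_2}\frac{\omega(o_2)\,(1-A_2)}{\hat Z}\cdot\frac{1-\hat A_1\hat A_2}{1-A_1A_2},
\]
where the sum includes the void order. We have $1-A_1A_2=\chi(1-A_1,1-A_2)$ with $\chi(v)=v_1+v_2-v_1v_2$. This function is nondecreasing on $[0,1]^2$, and $\chi(tv)\ge t\chi(v)$ for $0\le t\le1$. By \eqref{eq:good}, the last fraction is at least $1/(1+\varepsilon)$, and the sum is at least $(1-\varepsilon)/(1+\varepsilon)$. Upper orders are treated in the same way. Hence $\pi\ge(1-2\varepsilon)q\omega$, and \eqref{eq:unif} yields
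\begin{equation}\label{eq:exec}
J(\hat m)\ge\max_\omega\hat J(\omega)-C\mathcal E.
\end{equation}

\emph{Step 3: discretization.} Take any attainable $\pi$, with profit law $m$. Delete the orders outside $[p-L,p+L]^2$. Their mass is at most $K/N$ by \eqref{eq:class}. The value falls by at most
\[
C\int_0^\infty\min\{K/N,\bar G(x)\}^{1/2}\,dU(x)\le CN^{-1/2}(\ln N)^\kappa.
\]
Next move each $b$ up and each $s$ down to the nearest point of $p+\Delta\mathbb Z$, and delete the orders that are no longer profitable. Neither $f_0$ nor $f_1$ increases, whatever the diffusion. The utility of each outcome falls by at most $C\Delta^\kappa=CN^{-1/2}$. So does the value, because $J(m)=\int_0^\infty w(m(U>t))\,dt$ and $w\le1$. The result is $q\omega^\circ$ for a plan $\omega^\circ$ on the grid, with value at least $J(m)-C\mathcal E$.

\emph{Step 4: comparison.} Let $\omega:=\lfloor(1-2\varepsilon)\omega^\circ\rfloor_\eta$. Since $|\hat A-A|\le\varepsilon$, the left sides of \eqref{eq:emp} are at most $(1-2\varepsilon)(1+\varepsilon)+\varepsilon^2\le1$. So $\omega$ is an empirical plan, and $G_\omega\ge(1-2\varepsilon)G_{\omega^\circ}-\varepsilon^2$. By \eqref{eq:unif}, $\hat J(\omega)\ge J(m)-C\mathcal E$. Combine this with \eqref{eq:exec} and take the supremum over $m$.
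\end{proof}

A \emph{learning rule} is a measurable map from the data to strategies that are non-anticipative functionals of the price and of independent randomness. Such a strategy may keep learning during the trade.

\begin{theorem}\label{thm:lower}
Let $I=\bR$, $\gamma=\iota=1$ and $k>0$. Let $U$ and $w$ satisfy Assumptions~\ref{as:model} and~\ref{as:learn}, and suppose that $w(t)-w(t')\ge c_w(t-t')$ for all $t\ge t'$ and some $c_w>0$. There are $K>1$ and $c>0$ such that, for every $N$ and every learning rule,
\[
\E[V-J(\hat m)]\ge c/\sqrt N
\]
for some diffusion in $\cD_K$ with constant volatility and bounded Lipschitz drift.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}\label{sec:end}

In the discounted model, a profitable round trip is constrained only by two moment inequalities. They turn a time-inconsistent problem with two stopping times into a static one. Under the stated assumptions, this gives the optimal profit law up to finitely many scalars, an optimal entry intensity for pairs trading, and a model-free algorithm with the optimal polynomial rate. For OU and GBM prices, inverse-S weighting leaves the sale a threshold rule and changes the nature of the purchase.

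The argument relies on the fact that a loss can be deferred forever. It does not cover the undiscounted model of \citet{TZ}, where losses are realized and weighted, nor repeated round trips or agents who cannot commit. The running time of the algorithm is a polynomial of high degree, which we have not tried to reduce.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

Let $\mathcal C\subset\bR^2$ be the convex set of finite pairs $(\int f_0\,d\pi,\int f_1\,d\pi)$, where $\pi$ has image $m$. The infimum in \eqref{eq:cost} may be taken over rational $b$. So, for $\varepsilon>0$, there is a Borel choice of an order $o_\xi(x)$ with profit $x$ and $f_\xi(o_\xi(x))\le c_\xi(x)+\varepsilon$.

Use $o_\xi(x)$ where $f_{1/2}(o_\xi(x))\le j$, and $o_{1/2}(x)$ elsewhere. The image of $m$ under this map has finite costs, so $\mathcal C$ is nonempty. Since $f_\xi\le2f_{1/2}$, letting $j\to\infty$ and then $\varepsilon\to0$ gives
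\[
\inf_{y\in\mathcal C}\big\{(1-\xi)y_0+\xi y_1\big\}\le\int c_\xi\,dm<t\qquad\text{for all }\xi\in[0,1].
\]
If $\mathcal C$ missed the open quadrant $(-\infty,t)^2$, a separating line would give a $\xi$ for which this infimum is at least $t$. \qed

\subsection{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

\emph{Existence.} A maximizing sequence $\pi_j$ is tight on $\bar\cO$. Pass to a weak limit and restrict it to $\cO$. The result is attainable by lower semicontinuity and Theorem~\ref{thm:embed}. The tails converge outside a countable set, and $dU$ has no atoms. By dominated convergence, the limit is optimal.

\emph{Unbounded profit.} Let $m$ be optimal. A profit requires $\nu>0$, so $G(0)<1$. Concavity near zero and continuity of $w'$ give $tw'(t)\le Cw(t)$ on $(0,G(0)]$. Hence
\begin{equation}\label{eq:dom}
0\le w(G)-w((1-\varepsilon)G)\le2C\varepsilon\,w(G),\qquad0<\varepsilon\le1/2.
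\end{equation}
Suppose that $G(\bar x)=0$. A point mass of some size $v>0$ at $\bar x+1$ is attainable, and the attainable laws form a convex set. Mixing in this point mass with weight $\varepsilon$ changes the value by at least
\[
w(\varepsilon v)\big(U(\bar x+1)-U(\bar x)\big)-2C\varepsilon J(m).
\]
This is positive for small $\varepsilon$, since $w'(0+)=\infty$. So $G>0$ everywhere, and $u$ is finite and continuous.

\emph{Multipliers.} Put $\lambda:=\int u\,dm=\int w'(G)G\,dU$, so that $0<\lambda\le CJ(m)$. Let $\tilde m$ be attainable with bounded support, and differentiate $J((1-\varepsilon)m+\varepsilon\tilde m)$ at $\varepsilon=0$. On a bounded interval containing the support of $\tilde m$, the tail $G$ stays in a compact subset of $(0,1)$. Beyond that interval, \eqref{eq:dom} provides domination. Optimality therefore gives $\int u\,d\tilde m\le\lambda$.

For $y\in(0,\infty)^2$, let $\Phi(y)$ be the supremum of $\int u(x(o))\,\tilde\pi(do)$ over finitely supported measures with $\int f_i\,d\tilde\pi\le y_i$ for $i=0,1$. This function is concave, nondecreasing and positively homogeneous. By Theorem~\ref{thm:embed}, $0<\Phi(1,1)\le\lambda$. A supergradient at $(1,1)$ is nonnegative, and its coordinates sum to $\Phi(1,1)$. So there is $\xi\in[0,1]$ with
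\[
\Phi(y)\le\lambda\big((1-\xi)y_0+\xi y_1\big)\quad\text{for all }y.
\]
Testing with a unit mass at an order $o$ gives $u(x(o))\le\lambda f_\xi(o)$, and \eqref{eq:dual} follows. Finally,
\[
\lambda=\int u\,dm\le\lambda\int c_\xi\,dm\le\lambda.
\]
This proves both equalities, and $\xi<1$ by Theorem~\ref{thm:eff}. \qed

\subsection{Proof of Lemma~\ref{lem:ou}}\label{app:ou}

Put $z=(b-\bar p)/\varsigma$ and $d=(k+x)/\varsigma$. Up to a constant, the logarithm of the function to be minimized is
\[
\ln D(z+d)+\Xi(z),\qquad\Xi:=\ln\big(\xi+(1-\xi)\varphi/\psi\big).
\]

\emph{The half-line $z\ge0$.} The equation for $D$ gives $v:=g'=r+zg-g^2$, and hence
\[
v'=g(1-2v)+zv.
\]
So $v'>0$ whenever $z\ge0$ and $v<1/2$. It follows that $v\ge v_*:=\min\{r-g_0^2,1/2\}>0$ on $[0,\infty)$. Also $\Xi'(z)\ge-g(z)-g(-z)$. For $z\ge0$, since $k+x>k_0$,
\[
g(z+d)+\Xi'(z)\ge dv_*-g_0>0.
\]
Thus the function is strictly increasing on this half-line.

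\emph{The half-line $z\le0$.} On the diagonal, the transition density of $P$ at time $t$ is a positive multiple, depending only on $t$, of
\[
\exp\Big(-\frac{z^2}{2}\cdot\frac{1-e^{-\theta t}}{1+e^{-\theta t}}\Big).
\]
So the resolvent density on the diagonal is increasing for $z\le0$. It equals $2/(\sigma^2(\ln(\psi/\varphi))')$. Hence $\varphi/\psi$ is log-convex for $z\le0$. Sums of log-convex functions are log-convex, so $\Xi''\ge0$ there.

Since $v>0$, and $f_\xi\ge(1-\xi)\varphi(b)\to\infty$ as $b\to-\infty$, there is a unique minimizer, and it has $z<0$. This also gives the lower bound on $c_\xi$. The implicit function theorem, applied to $g(z+d)+\Xi'(z)=0$, yields
\[
b_\xi'=-\frac{v(z+d)}{v(z+d)+\Xi''(z)}\in[-1,0).
\]
As $g(\infty)=\infty$, the same equation forces $b_\xi(\infty)=-\infty$. Finally, $(\ln c_\xi)'=g(z+d)/\varsigma$ is positive, $C^1$ and nondecreasing in $x$. This proves the remaining claims. \qed

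\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

After an affine change of space and a change of time unit, $p=0$, $\rho=1$ and $k=4$. Constants below do not depend on $N$.

\emph{A family of models.} Let $g:\bR\to[1/4,1]$ be smooth, constant on $(-\infty,-2]$ and equal to $1$ on $[2,\infty)$. Take $\sigma^2=2$ and $\mu=(1-g'-g^2)/g$. Then $\psi(y)=\exp\int_0^yg$. The function $\Pi(y):=e^{-y}\psi(y)$ is nonincreasing and equals a constant $\Pi_\infty$ on $[2,\infty)$. Direct computation gives
\begin{equation}\label{eq:gen}
\Pi''+\mu\Pi'-\Pi=\frac{\Pi}{g}\,\mathcal R[g],\qquad\mathcal R[g]:=g'-(g^2-g+1).
\end{equation}

Let $F\in\cF_\tau$, and let $m_F$ be the part of the profit law that comes from $F$. Since $\psi(s)\ge\Pi_\infty e^s$, \eqref{eq:os} gives
\begin{equation}\label{eq:budget}
\Pi_\infty\int e^{4+x}\,m_F(dx)\le B(\tau,F):=\E\big[e^{-\tau}\Pi(P_\tau);F,\ \tau<\infty\big].
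\end{equation}
Conversely, suppose that $P_\tau\ge-2$ on $F$. Then every measure $m_F$ satisfying \eqref{eq:budget} can be produced on $F$. To do so, draw $x$ from the sub-probability measure $\Pi_\infty e^{4+x}m_F(dx)/B(\tau,F)$, sell at $P_\tau+4+x$, and never sell if no $x$ is drawn.

Now suppose that a new entry time on $F$, at prices above $-2$, raises $B$ by $\beta$. We can keep the old profit law and add an atom of mass $\beta e^{-5}/\Pi_\infty$ at $x=1$. The slope condition on $w$ gives
\begin{equation}\label{eq:gain}
V-J(m)\ge c_wU(1)\,\beta e^{-5}/\Pi_\infty.
\end{equation}

\emph{Two close models.} Let $Q=[-1/10,1/10]$. Choose a nondecreasing $g_*$ of the above type with $g_*(0)=1/2$, with $\mathcal R[g_*]=0$ on $Q$, and with $\mathcal R[g_*]<0$ elsewhere. This is possible because $g^2-g+1\in[3/4,1]$: solve the equation on $Q$ and continue with a smaller slope.

Let $\chi$ be smooth, supported in $(-1/5,1/5)$, and equal to $y$ on a neighborhood of $Q$. Put $g_\pm:=g_*\pm\varepsilon\chi$. Then
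\[
\mathcal R[g_\pm]=\mathcal R[g_*]\pm\varepsilon\big(\chi'-(2g_*-1)\chi\big)-\varepsilon^2\chi^2.
\]
For small $\varepsilon$, both functions are of the above type, $\mathcal R[g_-]\le0$ everywhere, and $\pm\mathcal R[g_\pm]\ge\varepsilon/2$ on $Q$. The two drifts are uniformly bounded and differ by $O(\varepsilon)$. Since $k>0$, both models lie in $\cD_K$ for a fixed $K$.

\emph{The loss in each model.} Let $T$ be the exit time from $Q$, and put
\[
Y_-:=1-e^{-(\tau\wedge T\wedge1)},\qquad Y_+:=e^{-(\tau\wedge T\wedge1)}-e^{-(T\wedge1)}.
\]
In model $-$, replace the entry time by $0$. In model $+$, replace it by $T$ on $F=\{\tau<T\}$. It\^o's formula and \eqref{eq:gen}, with Fatou's lemma in model $-$, show that $B$ rises by at least $c\varepsilon\E_\pm[Y_\pm]$. Apply \eqref{eq:gain} conditionally on the data, and average. This gives
\[
\E_\pm[V-J(\hat m)]\ge c\varepsilon\,\E_\pm[Y_\pm].
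\]

The variables $Y_\pm\in[0,1]$ depend only on the data, the independent randomness, and the traded path up to time $2$. By Girsanov's theorem, the relative entropy between the two joint laws of these objects is at most $C\varepsilon^2(N+2)$. Pinsker's inequality gives
\[
\E_-[Y_-]+\E_+[Y_+]\ge\E_-\big[1-e^{-(T\wedge1)}\big]-C\varepsilon\sqrt N.
\]
The first term on the right is bounded below, because the drifts are uniformly bounded. Taking $\varepsilon$ to be a small multiple of $N^{-1/2}$ completes the proof. \qed

\section{Algorithm}\label{app:alg}

\begin{algorithm}[H]
\caption{Offline learning of a round trip}\label{alg}
\textbf{Input:} $N$ paths observed up to independent exponential times; $U,w,\gamma,\iota,k,K,\kappa$.
\begin{enumerate}
\item Compute $\hat q$ and $\hat A$ on the grid $\Lambda$.
\item List the orders $o_1,\dots,o_l$ in $\Lambda^2$ by decreasing profit $x_1\ge\dots\ge x_l$, and set $x_{l+1}=0$. Then
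\[
\hat J(\omega)=\sum_{j=1}^l\bar w(S_j)\big(U(x_j)-U(x_{j+1})\big),\qquad S_j:=\sum_{i\le j}\lfloor\hat q(o_i)\omega(o_i)\rfloor_\eta.
\]
\item Maximize this sum by dynamic programming in $j$. The state consists of $S_j$ and the partial sums of the two constraints \eqref{eq:emp}, all multiples of $\eta$ in $[0,2]$. The decision is $\omega(o_j)$. This takes $O(|\Lambda|^2(1+1/\eta)^4)$ operations.
\end{enumerate}
\textbf{Output:} the strategy of Section~\ref{sec:embed} for the maximizer, with $\hat A$ in place of $A$.
\end{algorithm}

\end{document}
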